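\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\hdr}[1]{\medskip\noindent\textbf{#1}}

\title{Topological Compliance by Counting:\\ A Short Proof for the Encoding of Persistence-Equivalent Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A persistence diagram (PD) records how components and cycles arise as a graph is filtered, and many graphs can share one PD. Ji, Roy and Garg describe the graphs with a given PD by six families of constraints. They prove that this encoding is sound and complete for every vertex-based, permutation equivariant filtration scheme, and that no family can be dropped under the degree filtration. We give a simpler proof of all three statements. A PD is equivalent to three pieces of data at each stage: the number of vertices, the number of edges, and the minimum filtration values of the components. The constraints prescribe exactly these data, which gives both soundness and completeness. For minimality, a hexagon and a pair of triangles serve as targets for five of the families, and one edge switch handles the sixth.
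\end{abstract}

\section{Introduction}

Persistent homology supplies graph learning with information about components and cycles that message passing can miss~\cite{isg}. To understand what a persistence diagram (PD) says about a graph, one wants access to all the graphs that have that diagram. Ji, Roy and Garg~\cite{jrg} provide this through a constraint program. It chooses a graph and, at each stage of the filtration, distributes the vertices present among \emph{slots} that are meant to be the components. Their main theorem~\cite[Theorem~4.2]{jrg} says that the program is \emph{sound} (every solution has the target PD), \emph{complete} (every graph with the target PD is a solution), and \emph{minimal} for the degree filtration (each of its six constraint families is needed).

\begin{table}[ht]
\centering\small
\caption{Overview of the two proofs.}\label{tab:overview}
\smallskip
\begin{tabular}{@{}lll@{}}
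\toprule
Step & In \cite{jrg} & Here\\
\midrule
Slots at consecutive stages are nested & Lemma F.1 & not needed\\
A second filtration is built from the slots & Def.\ F.2, Cor.\ F.4 & not needed\\
Slots are nonempty and as many as the components & Lemma F.3 & not needed\\
Pairs $(d,d)$ are counted separately & in Theorem F.5 & not needed\\
Soundness and completeness & Theorems F.5, F.6 & Lemmas \ref{lem:profile}, \ref{lem:meaning}\\
Minimality & six targets, by solver & three targets, by hand\\
\bottomrule
\end{tabular}
\end{table}

\hdr{Why is there a shorter proof?}
The original argument assembles the slots into a filtration and then identifies the PD of that filtration. It must therefore relate different stages and match every slot with a component. Neither task is necessary. Equality of PDs can be tested one stage at a time, and the test involves only the \emph{nonempty} slots. Such a slot is a connected set that no edge leaves, so it is a component by definition.

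\hdr{Contributions.}
We prove the full theorem for the unchanged encoding, starting from the definition of a PD and using no outside result. Table~\ref{tab:overview} compares the two proofs.

\textbf{(1) Soundness and completeness (Appendix~\ref{app:proof}).} One lemma translates a PD into stagewise data, and another translates each constraint into a condition on a graph. Both directions then take a few lines.

\textbf{(2) Minimality (Appendix~\ref{app:min}).} The same lemmas verify the counterexamples, so no PD or spanning tree has to be computed. Five examples have a single nonempty stage, and the sixth has two.

\hdr{Related Works.}
The encoding, the theorem and the only earlier proof we know are in~\cite{jrg}. From that proof we keep the idea of subtracting consecutive survival counts, used there for pairs $(b,d)$ with $b<d$, and the choice of components as slots for completeness. Our examples for $\cC_3$ and $\cC_4$ are theirs, and our example for $\cC_2$ borrows their device of leaving a triangle unassigned.

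Lemma~\ref{lem:profile} collects standard facts about persistence. These are the elder rule (see Curry~\cite{curry}), the recovery of multiplicities by differences~\cite{ceh}, and the fact that each edge either kills a component or creates a cycle (see~\cite[Observation~1]{gkos}). Immonen, Souza and Garg~\cite{isg} use the components of induced subgraphs in a related way, to decide which colored graphs $0$-dimensional persistence can distinguish. Excluding cycles with integer labels goes back to Miller, Tucker and Zemlin~\cite{mtz}, and degree-preserving edge switches are classical~\cite{hakimi}. What we add is the direct route through these facts and the simpler set of counterexamples.

\section{Background and Preliminaries}

All graphs are finite, simple and undirected. We write $H[S]$ for the subgraph of $H$ induced on $S$, $\ms{\cdot}$ for a multiset, and $[n]=\{1,\dots,n\}$.

\begin{definition}
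A \textbf{vertex-based filtration scheme} $\Phi$ gives each graph $H$ a function $\Phi_H\colon V(H)\to\mathbb{Z}_{\ge0}$. The $k$-th \textbf{stage} of $H$ is $H_k=H[\{v:\Phi_H(v)\le k\}]$, so $H_{-1}$ is empty. The scheme is \textbf{permutation equivariant} if graph isomorphisms preserve its values. The \textbf{degree filtration} is given by $\Phi_H(v)=\deg_H(v)$.
\end{definition}

Throughout, $\Phi$ is a vertex-based, permutation equivariant scheme.

\begin{definition}\label{def:pd}
For $k=0,1,\dots$, pass from $H_{k-1}$ to $H_k$ by inserting first the new vertices and then the new edges, one at a time.
\begin{enumerate}[noitemsep,topsep=2pt]
\item A new vertex is \textbf{born} at $k$ and represents its own component.
\item An edge between two components kills the later born of their representatives (either one, in a tie). That vertex \textbf{dies} at $k$, and the other represents the union.
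\item An edge within a component adds a pair $(k,\infty)$ to the multiset $\cP_1(H)$.
\end{enumerate}
The multiset $\cP_0(H)$ has one pair (birth, death) for each vertex, with death $\infty$ if the vertex is never killed. Pairs $(k,k)$ are kept. The \textbf{persistence diagram} of $H$ is $\cP(H)=(\cP_0(H),\cP_1(H))$.
\end{definition}

\begin{definition}
Let $B_k(H)=\ms{\min_{v\in X}\Phi_H(v): X\text{ a component of }H_k}$. The \textbf{profile} of $H$ is the sequence of triples
\[
\bigl(\,|V(H_k)|,\ |E(H_k)|,\ B_k(H)\,\bigr),\qquad k\ge0.
\]
\end{definition}

\begin{lemma}\label{lem:profile}
Two graphs have the same PD if and only if they have the same profile.
\end{lemma}

\section{Global Generation via Constraints}

\subsection{The Encoding}

We restate the encoding of~\cite[Section~4.1]{jrg}. Its input is a target $(\cP_0,\cP_1)=\cP(G)$, where $G$ is a nonempty graph that the solver does not see.

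\hdr{Quantities read from the target.}
Let $a_1,\dots,a_n$ be the birth times in $\cP_0$, listed in any order. Put $K=\max_i a_i$ and $V_k=\{i\in[n]:a_i\le k\}$. For $0\le b\le k\le K$, let $\alpha(k,b)$ count the pairs of $\cP_0$ with birth $b$ and death later than $k$. Put $cc_k=\sum_{b\le k}\alpha(k,b)$, and let $\mathrm{cy}_k$ count the pairs of $\cP_1$ with birth at most $k$.

\hdr{Variables.}
The indices range over $0\le b\le k\le K$, over $0\le c<cc_k$, over distinct $i,j\in[n]$, and over distinct $u,v\in V_k$.
\begin{itemize}[noitemsep,topsep=2pt]
\item The bits $M_{ij}=M_{ji}$ form the adjacency matrix of a graph $H$ on $[n]$.
\item The bits $x_{kcv}$ define the \textbf{slots} $S_{kc}=\{v\in V_k:x_{kcv}=1\}$ of stage $k$.
\item The bit $\pi_{kcuv}$ marks $u$ as a parent of $v$, and $\ell_{kcv}\in\{0,\dots,n\}$ is the depth of $v$.
\item The bit $r_{kcv}$ is $1$ exactly when $v$ is the least element of $S_{kc}$, called its \textbf{root}.
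\item The bit $e_{kcb}$ is $1$ exactly when $S_{kc}$ is nonempty and $\min_{v\in S_{kc}}a_v=b$.
\end{itemize}

\hdr{Constraints.}
For all values of the free indices:
\begin{align*}
\cC_1:&\quad \Phi_H(i)=a_i,\\
\cC_2:&\quad \textstyle\sum_c x_{kcv}=1,\\
\cC_3:&\quad M_{uv}\le 1-|x_{kcu}-x_{kcv}|,\\
\cC_4:&\quad \pi_{kcuv}\le M_{uv}\wedge x_{kcu}\wedge x_{kcv},\qquad
 \textstyle\sum_{u\ne v}\pi_{kcuv}=x_{kcv}-r_{kcv},\\
&\quad \pi_{kcuv}=1\ \Rightarrow\ \ell_{kcv}=\ell_{kcu}+1,\\
\cC_5:&\quad \textstyle\sum_{u<v\text{ in }V_k}M_{uv}-|V_k|+cc_k=\mathrm{cy}_k,\\
\cC_6:&\quad \textstyle\sum_c e_{kcb}=\alpha(k,b).
\end{align*}
We write $H(\sigma)$ for the graph defined by an assignment $\sigma$ of the variables.

\subsection{Correctness of the Encoding}

\begin{tcolorbox}[colback=white,colframe=teal!70]
\begin{theorem}[{Ji, Roy and Garg~\cite[Theorem~4.2]{jrg}}]\label{thm:main}
\leavevmode
\begin{enumerate}[noitemsep,topsep=2pt,leftmargin=*]
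\item \textbf{Soundness.} If $\sigma$ satisfies $\cC_1,\dots,\cC_6$, then $\cP(H(\sigma))=(\cP_0,\cP_1)$.
\item \textbf{Completeness.} If $\cP(H)=(\cP_0,\cP_1)$, then the vertices of $H$ can be numbered $1,\dots,n$ so that $\Phi_H(i)=a_i$. For every such numbering, $H=H(\sigma)$ for some $\sigma$ satisfying $\cC_1,\dots,\cC_6$.
\item \textbf{Minimality for degree.} Let $\Phi=\deg$. For each $i\in[6]$, some target admits an assignment $\sigma$ that satisfies the five families other than $\cC_i$ while $\cP(H(\sigma))$ differs from the target.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

The numbering in part 2 makes explicit the matching of vertices with birth times that is also chosen in~\cite[Theorem~F.6]{jrg}. For a graph already on $[n]$, one can instead list the birth times in the order $a_i=\Phi_H(i)$.

The next lemma gives the meaning of each family without assuming any of the others. This is why it serves for all three parts of the theorem. Note that $\pi$ and $\ell$ occur only in $\cC_4$.

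\begin{lemma}\label{lem:meaning}
Fix a graph $H$ on $[n]$ and slots $S_{kc}\subseteq V_k$. At each stage $k$:
\begin{itemize}[noitemsep,topsep=2pt]
\item $\cC_2$ holds iff each vertex of $V_k$ lies in exactly one slot;
\item $\cC_3$ holds iff no edge of $H[V_k]$ leaves a slot;
\item $\cC_4$ holds for some $\pi,\ell$ iff each nonempty slot induces a connected subgraph of $H$;
\item $\cC_5$ holds iff $H[V_k]$ has as many edges as $G_k$;
\item $\cC_6$ holds iff the minima of $a$ on the nonempty slots form the multiset $B_k(G)$.
\end{itemize}
\end{lemma}

Appendix~\ref{app:proof} proves both lemmas and parts 1 and 2 of the theorem. Appendix~\ref{app:min} proves part 3.

\section{Conclusion}

The encoding is correct because it prescribes the profile. The family $\cC_1$ fixes the vertex counts and $\cC_5$ fixes the edge counts. The families $\cC_2,\cC_3,\cC_4$ find the components, and $\cC_6$ fixes their minima. We have not addressed the cost of solving the constraints, or the separate results of~\cite{jrg} on local sampling.

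\appendix

\section{Proof of Soundness and Completeness}\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Every insertion in Definition~\ref{def:pd} preserves two facts. First, each component contains exactly one living vertex, and none of its vertices was born earlier than that one. Second, the number of edges equals the number of dead vertices plus the number of pairs added to $\cP_1(H)$. At the end of stage $k$, these facts give
\begin{align}
B_k(H)&=\ms{\,b:(b,d)\in\cP_0(H),\ b\le k<d\,},\label{eq:alive}\\
|E(H_k)|&=|V(H_k)|-|B_k(H)|+\#\ms{(b,\infty)\in\cP_1(H):b\le k}.\label{eq:edges}
\end{align}
Since $|V(H_k)|$ counts the pairs of $\cP_0(H)$ with $b\le k$, the PD determines the profile.

Conversely, take $B_{k-1}(H)$, add $|V(H_k)|-|V(H_{k-1})|$ copies of $k$, and remove $B_k(H)$. By~\eqref{eq:alive}, what remains is the multiset of birth times of the vertices that die at $k$. The vertices that never die have birth times $B_k(H)$ for large $k$. So the profile determines $\cP_0(H)$, and by~\eqref{eq:edges} it determines $\cP_1(H)$.
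\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:meaning}]
The claims for $\cC_2$ and $\cC_3$ restate the constraints. Equation~\eqref{eq:alive} for $G$ says that $\alpha(k,b)$ is the multiplicity of $b$ in $B_k(G)$, which gives the claim for $\cC_6$. Since $cc_k=|B_k(G)|$ and $|V_k|=|V(G_k)|$, equation~\eqref{eq:edges} for $G$ gives the claim for $\cC_5$.

If $\cC_4$ holds, each member of a slot other than the root has a neighbor of smaller depth in that slot. Following such neighbors must end at the root, so a nonempty slot is connected. Conversely, in each nonempty connected slot let depth be the distance to the root within the slot, and let the parent of each non-root member be one of its neighbors in the slot that is closer to the root. Setting all remaining $\pi$ and $\ell$ to zero satisfies $\cC_4$.
\end{proof}

From now on we read the constraints through Lemma~\ref{lem:meaning}.

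\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $H=H(\sigma)$. By $\cC_1$ we have $H_k=H[V_k]$, so $|V(H_k)|=|V(G_k)|$, and both filtrations are constant from stage $K$ on. Let $k\le K$. By $\cC_5$, $|E(H_k)|=|E(G_k)|$. A nonempty slot is connected ($\cC_4$) and no edge of $H_k$ leaves it ($\cC_3$), so it is a component of $H_k$. By $\cC_2$, each component occurs exactly once in this way. Hence $\cC_6$ says that $B_k(H)=B_k(G)$. The profiles agree, and Lemma~\ref{lem:profile} gives $\cP(H)=\cP(G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
The values of $\Phi_H$ are the birth times in $\cP_0$, so a numbering with $\Phi_H(i)=a_i$ exists. Fix one. By equivariance, renaming the vertices preserves their values, so $\cC_1$ holds and $H_k=H[V_k]$. By Lemma~\ref{lem:profile}, $H$ has the profile of $G$. In particular $H_k$ has $|B_k(G)|=cc_k$ components, which we take as the slots. Then $\cC_2,\cC_3,\cC_4$ hold because the slots are the components, and $\cC_5,\cC_6$ hold because the profiles agree.
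\end{proof}

\section{Counterexamples for Each Constraint}\label{app:min}

We prove Theorem~\ref{thm:main}(3), so let $\Phi=\deg$. By the two lemmas, it suffices to give for each $i$ a target graph $G$, a graph $H$ with a different profile, and slots that meet every condition except that of $\cC_i$.

\subsection{Five families on six vertices}

Let $G$ be a hexagon or two disjoint triangles. Every $a_i$ is $2$, so only stage $2$ has vertices. There is one slot for the hexagon, and there are two for the triangles. Here $\cC_1$ says that $H$ is $2$-regular, $\cC_5$ says that $H$ has six edges, and $\cC_6$ says that no slot is empty. Each row below violates only the family named in it.

\begin{center}\small
\begin{tabular}{@{}cllll@{}}
\toprule
Family & Target $G$ & Graph $H$ & Slots & Violation\\
\midrule
$\cC_1$ & hexagon & pentagon with a leaf & $[6]$ & $H$ is not $2$-regular\\
$\cC_2$ & hexagon & two triangles & one triangle & three vertices have no slot\\
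$\cC_3$ & two triangles & hexagon & two disjoint $3$-vertex arcs & edges leave the slots\\
$\cC_4$ & hexagon & two triangles & $[6]$ & the slot is disconnected\\
$\cC_6$ & two triangles & hexagon & $[6]$ and $\emptyset$ & a slot is empty\\
\bottomrule
\end{tabular}
\end{center}

In the first row $H_1$ has a vertex and $G_1$ has none. In the other rows $H_2$ and $G_2$ have different numbers of components. So the profiles differ in every row.

\subsection{The edge count}

For $\cC_5$, let $G$ consist of the pentagon $1,2,3,4,5$ and two nonadjacent vertices $6,7$, each joined to the whole pentagon. The pentagon vertices have degree $4$, and the other two have degree $5$. Obtain $H$ by replacing the edges $\{1,6\},\{3,7\}$ with $\{1,3\},\{6,7\}$.

This switch preserves all degrees, so $\cC_1$ holds with $a_i=\deg_G(i)$. In both graphs the stages before $4$ are empty, and stages $4$ and $5$ are connected with minimum value $4$. The single slot $V_k$ for $k=4,5$ therefore satisfies $\cC_2,\cC_3,\cC_4$ and $\cC_6$. But $G_4$ is a pentagon and $H_4$ is a pentagon with a chord, so the profiles differ. This completes the proof of Theorem~\ref{thm:main}.\qed

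\begin{remark}
The example for $\cC_6$ uses an empty slot, which $\cC_1,\dots,\cC_5$ permit. The theorem stays true if empty slots are forbidden outright, and only that example needs to change. Take two disjoint complete graphs on four vertices and subdivide two distinct edges once each. Choose both edges in the same copy for $G$, and one in each copy for $H$. In both graphs, stage $2$ consists of two isolated vertices, and stage $3$ has ten vertices, fourteen edges and two components. Taking the components of $H_k$ as slots satisfies $\cC_1,\dots,\cC_5$, yet $B_3(G)=\ms{2,3}$ and $B_3(H)=\ms{2,2}$.
\end{remark}

\end{document}
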